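# A direct proof of Gardner's formula for the sphere cut by Bernoulli half spaces with nonnegative margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Shcherbina and Tirozzi on the part of the sphere in $\mathbb R^N$ that lies in $p\sim\alpha N$ random half spaces with Bernoulli normals. The proof covers every margin $k\ge0$ and every density $\alpha$. The volume is written as the Gaussian measure of a convex cone, and the constraints are added one at a time, without smoothing. One identity for the barycenter of the cone shows that the barycenter is delocalized and determines its length.

**Une preuve directe de la formule de Gardner pour des demi-espaces de Bernoulli à marge positive ou nulle**

**Résumé.** Nous donnons une preuve courte du théorème de Shcherbina et Tirozzi, pour toute marge $k\ge0$ et toute densité $\alpha$. Le volume est la mesure gaussienne d'un cône convexe, auquel on ajoute les contraintes une à une, sans régularisation. Une seule identité montre que le barycentre du cône est délocalisé et détermine sa longueur.

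## 1. Introduction

Let $\xi^{(\mu)}_i$ be independent signs, equal to $\pm1$ with probability $1/2$. Cut the sphere $S_N=\{J\in\mathbb R^N:|J|^2=N\}$ by $p$ half spaces with normals $\xi^{(\mu)}$, each at distance $k\ge0$ from the origin. If $\sigma$ is the uniform probability measure on $S_N$, the surviving fraction is
$$\Theta_{N,p}(k)=\sigma\big\{J\in S_N:\ N^{-1/2}(\xi^{(\mu)},J)\ge k,\ \ \mu=1,\dots,p\big\}.$$
We want its exponential order as $N\to\infty$ and $p/N\to\alpha$.

In neural network terms, $\Theta_{N,p}(k)$ is the proportion of couplings with which a perceptron stores $p$ random patterns with stability $k$. Using replicas, Gardner [5] predicted the exponent
$$\mathcal F(\alpha)=\inf_{0\le q<1}\left[\alpha E\Big\{\log H\Big(\frac{u\sqrt q+k}{\sqrt{1-q}}\Big)\Big\}+\frac12\,\frac q{1-q}+\frac12\log(1-q)\right]\tag{1}$$
and the capacity $\alpha_c=\alpha_c(k)=1/E\{(u+k)_+^2\}$. Here $u$ is a standard Gaussian variable and $H(x)=P\{u\ge x\}$. Since the intersection may be empty, the result is stated for the truncated logarithm $\log_{(MN)}X=\log\max\{X,e^{-MN}\}$.

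**THEOREM 1.1.** *Let $k\ge0$, $\alpha\ge0$ and $M>0$. As $N\to\infty$ and $p/N\to\alpha$,*
$$N^{-1}\log_{(MN)}\Theta_{N,p}(k)\longrightarrow\max\{\mathcal F(\alpha),-M\}\quad\text{in }L^2 .$$
*In particular, the variance of the left side tends to $0$.*

*If $\alpha<\alpha_c$, the infimum in (1) is attained, and the mean tends to $\mathcal F(\alpha)$ for all large $M$. If $\alpha\ge\alpha_c$, then $\mathcal F(\alpha)=-\infty$, and the mean tends to $-\infty$ when first $N\to\infty$ and then $M\to\infty$.*

Gardner's prediction, with the self-averaging property, was established by Shcherbina and Tirozzi. They announced it in [11, Theorem 1.1] and gave the details in [12]. The contribution of this note is the proof.

## 2. Method and results

In [12] the half spaces are replaced by smooth weights, the sphere is replaced by a Gaussian weight with a Lagrange multiplier, and a random external field is added. This model is solved by the cavity method, and the three modifications are then removed. Its authors describe the removal of the smoothing as the hardest part. Talagrand's account [16, Chapters 3 and 8] also goes through a smooth model, as does the work of Chen and El Alaoui [4] on data with a signal.

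The recent formulas of Camilli, Contucci and Mingione [3] and of OpenAI [8] concern, respectively, smooth concave potentials and bounded continuous potentials, rather than hard constraints. Stojnic's short comparison argument [13] concerns the capacity rather than the volume.

We keep the hard constraints and the Bernoulli patterns throughout. Put $a_\mu=N^{-1/2}\xi^{(\mu)}$, which is a unit vector, and set
$$y_a(J)=(a,J)-kN^{-1/2}|J|,\qquad K_n=\{J\in\mathbb R^N:\ y_{a_\mu}(J)\ge0,\ \ \mu\le n\}.$$
Since $k\ge0$, the function $y_a$ is concave and $K_n$ is a convex cone. If $\gamma$ is the standard Gaussian measure on $\mathbb R^N$, then exactly
$$\Theta_{N,n}(k)=\gamma(K_n).$$
Conditioning $\gamma$ on a cone does not change the law of $|J|$. Hence no Lagrange multiplier is needed, and the only order parameter is the length of the barycenter.

We compute the effect of one new constraint (Lemmas 2.1 and 2.2) and express the barycenter through the normals (Lemma 2.3). Together these give one scalar equation, which is solved by monotonicity (Lemma 2.4). We need no cavity step in $N$, no comparison with Gaussian patterns, and no separate proof of self-averaging.

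Several of the ideas are old. The cavity derivation of Gardner's equation goes back to Mézard [6]. Control of correlations by convexity is used in [1] and is the basis of [11,12]. Adding half spaces successively and applying a martingale bound follows Talagrand [15]; see also [7,9]. Lemma 2.1 is a central limit theorem for the cavity field, of the kind found in [16,17], in a form that also bounds tails from below.

Apart from elementary probability, we use three classical results.

* **Prékopa [10].** A marginal of a log-concave function is log-concave.
* **Brascamp–Lieb [2, Theorem 5.1].** A probability measure with a log-concave density with respect to $\gamma$ has covariance matrix at most $I$.
* **Talagrand [14, Theorem 6.6].** If $F$ is convex and $\ell$-Lipschitz on $[-1,1]^N$, and $\xi$ is uniform on $\{\pm1\}^N$, then $P\{|F(\xi)-\operatorname{Med}F|\ge t\}\le4e^{-t^2/(16\ell^2)}$.

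From now on $N$ is large, and $C,c>0$ are constants depending at most on $k,\alpha,M$. A *cone* is a closed convex cone $K$ with vertex $0$ and $\gamma(K)>0$. We write $\langle\cdot\rangle$ for the average under $\gamma$ conditioned on $K$, and put
$$m=\langle J\rangle,\qquad \dot J=J-m,\qquad q=|m|^2/N,\qquad v=1-q .$$
Under $\langle\cdot\rangle$ the variable $|J|^2$ has the law $\chi^2_N$. Thus $v=N^{-1}\langle|\dot J|^2\rangle$ and $|m|<\sqrt N$.

Let $L(\theta)=\log\langle e^{(\theta,\dot J)}\rangle$. Its Hessian is the covariance of a tilted measure, so it lies between $0$ and $I$ by the Brascamp–Lieb inequality. Since $L$ and $\nabla L$ vanish at $0$,
$$|\nabla L(\theta)|\le|\theta|,\qquad \langle e^{(\theta,\dot J)}\rangle\le e^{|\theta|^2/2},\qquad\langle(\theta,\dot J)^2\rangle\le|\theta|^2 .\tag{2}$$

Call $a\in\{\pm N^{-1/2}\}^N$ *typical for $K$* if $|(a,m)|\le\log N$ and
$$|L(sa)-vs^2/2|\le N^{-1/4}\qquad\text{for all }|s|\le\log^2N .$$

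**LEMMA 2.1.** *There is an absolute constant $N_0$ such that, for $N\ge N_0$ and every cone $K$, a uniformly chosen $a$ is typical with probability at least $1-N^{-2}$.*

Put $A=-H'/H$. For $h\in\mathbb R$ and $q=1-v\in[0,1)$, define
$$w=w(h,q)=\frac{k-h}{\sqrt v},\qquad f=f(h,q)=\frac{A(w)}{\sqrt v}.$$
We have $A(x)=E\{u\mid u\ge x\}$ and $A'(x)=A(x)(A(x)-x)=1-\operatorname{Var}\{u\mid u\ge x\}$. Therefore
$$0<A'<1,\qquad x_+<A(x)\le x_++1 .\tag{3}$$
In particular, $f$ is decreasing in $h$.

**LEMMA 2.2.** *Given $k\ge0$ and $M>0$, there are $\delta>0$ and $\varepsilon_N\to0$ such that the following holds for every cone $K$ with $\gamma(K)\ge e^{-MN}$.*

*First, $v\ge\delta$. Next, let $a$ be typical for $K$, and put $h=(a,m)$ and $\psi(t)=\langle\mathbf 1\{y_a\ge t\}\rangle$. Then $\psi(0)>0$, and the barycenter $m'$ of the cone $K\cap\{y_a\ge0\}$ satisfies $|m'-m|\le C(1+|h|)$. Moreover,*
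$$|\log\psi(0)-\log H(w)|+|(a,m')-h-vf|\le\varepsilon_N(1+h^4).\tag{4}$$
*Finally, any number $\lambda$ such that $\psi(t)\le\psi(0)e^{-\lambda t}$ for all real $t$ satisfies*
$$|\lambda-f|\le\varepsilon_N(1+h^4).\tag{5}$$

Suppose now that $\gamma(K_n)>0$, and move the walls of $K_n$ by setting
$$V(t)=\gamma\{J:\ y_{a_\mu}(J)\ge t_\mu,\ \ \mu\le n\},\qquad t\in\mathbb R^n .$$
By Prékopa's theorem $\log V$ is concave. It is finite near $0$, because the sets $\{y_a=0\}$ are null. Hence there are vectors $(\lambda_1,\dots,\lambda_n)$ such that
$$V(t)\le V(0)\exp\Big(-\sum_{\mu\le n}\lambda_\mu t_\mu\Big)\qquad\text{for all }t\in\mathbb R^n .\tag{6}$$
They form a closed convex set, and we choose its element of least norm. Permuting the $a_\mu$ then permutes the $\lambda_\mu$. Also $\lambda_\mu\ge0$, since $V$ is nonincreasing in each variable.

One may think of $\lambda_\mu$ as the force on the $\mu$-th wall. The next lemma is the balance of these forces.

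**LEMMA 2.3.** *Whenever $\gamma(K_n)>0$, the barycenter $m$ of $K_n$ satisfies*
$$\Big|\sum_{\mu\le n}\lambda_\mu\Big(a_\mu-\frac kN\,m\Big)-m\Big|\le C\Big(1+\frac1N\sum_{\mu\le n}\lambda_\mu\Big).$$

The last lemma concerns formula (1) alone. For a function $\Psi(h,q)$ write $E_q\{\Psi\}=E\{\Psi(-u\sqrt q,q)\}$, and put
$$\phi(q)=E_q\{\log H(w)\},\qquad r(q)=v^2E_q\{f^2\}.$$
Both functions are continuous on $[0,1)$, and $\phi<0<r$.

**LEMMA 2.4.** *Let $k\ge0$.*

(i) *$E_q\{f\cdot(h+vf-kq)\}=r(q)$.*

(ii) *The map $q\mapsto q/r(q)$ is an increasing homeomorphism of $[0,1)$ onto $[0,\alpha_c)$. Denote its inverse by $q_*$.*

(iii) *For $\alpha<\alpha_c$ the infimum in (1) is attained at $q_*(\alpha)$, and $\mathcal F(\alpha)=\int_0^\alpha\phi(q_*(\beta))\,d\beta$. Moreover, $\mathcal F(\alpha)\to-\infty$ as $\alpha\uparrow\alpha_c$.*

We deduce the theorem in Section 3 and prove the four lemmas in Section 4.

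## 3. Proof of Theorem 1.1

It is enough to prove that, for $\alpha<\alpha_c$,
$$N^{-1}\log\gamma(K_p)\to\mathcal F(\alpha)\quad\text{in probability}.\tag{7}$$
Indeed, $N^{-1}\log_{(MN)}\gamma(K_p)$ lies in $[-M,0]$, so it then converges in $L^2$ for every $M$.

For $\alpha\ge\alpha_c$, Lemma 2.4(iii) and the monotonicity of $\mathcal F$ give $\mathcal F(\alpha)=-\infty$. Given $M$, choose $\alpha'<\alpha_c$ with $\mathcal F(\alpha')<-M$. Since $K_p\subset K_{\lfloor\alpha'N\rfloor}$, relation (7) for $\alpha'$ shows that $N^{-1}\log_{(MN)}\gamma(K_p)=-M$ with probability tending to $1$.

To prove (7), fix $\alpha<\bar\alpha<\alpha_c$ and $M>-\mathcal F(\alpha)$. We may assume $p\le\bar\alpha N$.

**The averaged balance.** Let $\Omega_n=\{\gamma(K_n)\ge e^{-MN}\}$. These events decrease with $n$, and $\Omega_0$ is certain. Let $G_n\subset\Omega_n$ be the event that, in addition, each $a_\mu$ with $\mu\le n$ is typical for the cone defined by the other $n-1$ constraints. This event is invariant under permutations of $a_1,\dots,a_n$. By Lemma 2.1, $P\{\Omega_n\setminus G_n\}\le nN^{-2}$.

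At step $n$, the symbols $m,q,v$ refer to $K_{n-1}$, and $m',q'$ refer to $K_n$. We write $a=a_n$, $h=(a,m)$ and $\beta=n/N$, and $\lambda$ denotes the last force $\lambda_n$ of $K_n$. The average over $a$ alone is $E_a$. For a quantity $X=X_n$ attached to step $n$, put
$$\mathbf E\{X\}=\frac1N\sum_{n=1}^pE\{\mathbf 1_{\Omega_{n-1}}X_n\}.$$
The events $\Omega_{n-1}\setminus\Omega_n$ are disjoint, so
$$\mathbf E\{1-\mathbf 1_{G_n}\}\le N^{-1}(1+p^2N^{-2})\to0 .\tag{8}$$

On $G_n$, Lemma 2.2 applies to $K_{n-1}$ and $a$. The force $\lambda$ satisfies (5), by (6) and the identity $V(0,\dots,0,t)=\gamma(K_{n-1})\psi(t)$.

Let $b$ be a deterministic map of the ball $\{|m|\le\sqrt N\}$ into itself, which may depend on $n$. Apply Lemma 2.3 to $K_n$, take the scalar product with $b(m')/N$, and integrate over $G_n$. By symmetry, all $n$ walls contribute equally. Hence
$$\mathbf E\Big\{\mathbf 1_{G_n}\Big[\beta\lambda\,(a,b(m'))-(1+k\beta\lambda)\frac{(m',b(m'))}N\Big]\Big\}=O(N^{-1/2}).\tag{9}$$
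For the error term we used $\lambda\le C(1+h^4)$ and the following fact. Under $E_a$, both $h$ and $(a,b(m))$ are Rademacher sums of variance at most $1$, so each of their moments is bounded.

The same fact lets us make the substitutions of Lemma 2.2 in (9), at a total cost $o(1)$. We may replace $\lambda$ by $f$ and $(a,m')$ by $h+vf$. We may also replace $m'$ by $m$ in any $O(N^{-1/2})$-Lipschitz function, such as $|m|^2/N$. After these substitutions, $\mathbf 1_{G_n}$ can be dropped by (8) and the Cauchy–Schwarz inequality. We do this for two choices of $b$.

**Step 1: the barycenter is delocalized.** Take $b(m)_i=m_i^3/N$, and put
$$\rho(m)=\frac{(m,b(m))}N=\frac1{N^2}\sum_im_i^4 .$$
On the ball, the gradients of $\rho(m)$ and $(a,b(m))$ have norm at most $4N^{-1/2}$. Since $k\beta\lambda\ge0$, relation (9) gives
$$\mathbf E\{\rho(m)\}\le\mathbf E\Big\{\beta\sum_i\frac{m_i^2}N\,E_a\{f(h,q)\,a_im_i\}\Big\}+o(1).$$
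When the other coordinates of $a$ are fixed, $f(h,q)$ is a decreasing function of the symmetric variable $a_im_i$. Every term of the sum is therefore nonpositive, and $\mathbf E\{\rho(m)\}\to0$.

This makes $h$ asymptotically Gaussian, because
$$E_a\{e^{\mathrm ith}\}=\prod_j\cos(tm_j/\sqrt N)=e^{-qt^2/2}+O(t^4\rho(m)).$$
Let $\Psi$ be continuous on $\mathbb R\times[0,1-\delta]$, with $|\Psi|\le C(1+h^2)$. The difference $E_a\{\Psi\}-E_q\{\Psi\}$ is bounded. It tends to $0$ along any sequence with $\rho(m)\to0$: pass to a subsequence on which $q$ converges, and use weak convergence together with $E_a\{h^4\}\le3$. Consequently
$$\mathbf E\big\{|E_a\{\Psi\}-E_q\{\Psi\}|\big\}\to0 .\tag{10}$$

**Step 2: the length of the barycenter.** Take $b(m)=(|m|^2/N-q_*(\beta))\,m$. The square bracket in (9) becomes
$$(q'-q_*(\beta))\big[\beta\lambda\big((a,m')-kq'\big)-q'\big].$$
Make the substitutions above, and then use (10) with $\Psi=f\cdot(h+vf-kq)$. By Lemma 2.4(i),
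$$\mathbf E\big\{(q-q_*(\beta))\,(q-\beta r(q))\big\}\to0 .$$
By Lemma 2.4(ii), the integrand is continuous and nonnegative on the compact set $[0,1-\delta]\times[0,\bar\alpha]$, and it vanishes only where $q=q_*(\beta)$. Thus $\mathbf E\{|q-q_*(\beta)|\}\to0$. Using (10) again, now with $\Psi=\log H(w)$, we get
$$\mathbf E\big\{|E_a\{\log H(w)\}-\phi(q_*(\beta))|\big\}\to0 .\tag{11}$$

**Step 3: summation.** Let $\tau$ be the first $n\le p$ for which $\Omega_n$ fails, and let $\tau=p$ if there is none. Then $\{n\le\tau\}=\Omega_{n-1}$ for $1\le n\le p$. Write $h_n,w_n$ for the values of $h,w$ at step $n$.

With probability at least $1-pN^{-2}$, the vector $a_n$ is typical for $K_{n-1}$ for every $n\le\tau$. On this event (4) gives
$$\Big|\log\gamma(K_\tau)-\sum_{n\le\tau}\log H(w_n)\Big|\le\varepsilon_N\sum_{n\le\tau}(1+h_n^4),$$
and the right side has mean $o(N)$. The variables
$$\mathbf 1_{\Omega_{n-1}}\big(\log H(w_n)-E_a\{\log H(w_n)\}\big),\qquad n\le p,$$
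are martingale differences with bounded variance, so their sum is $O(\sqrt N)$ in $L^2$. Combining these facts with (11) and Lemma 2.4(iii), we obtain
$$\frac1N\log\gamma(K_\tau)=\frac1N\sum_{n\le\tau}\phi\big(q_*(n/N)\big)+o(1)=\mathcal F(\tau/N)+o(1),$$
where the errors tend to $0$ in probability.

Now $\mathcal F(\tau/N)\ge\mathcal F(p/N)\to\mathcal F(\alpha)>-M$. Hence $\gamma(K_\tau)\ge e^{-MN}$ with probability tending to $1$, and this inequality forces $\tau=p$. This proves (7). ∎

## 4. Proofs of the lemmas

*Proof of Lemma 2.1.* Hoeffding's inequality gives $P\{|(a,m)|>\log N\}\le2e^{-(\log^2N)/2}$.

Fix $|s|\le\log^2N$, and put $\ell=N^{-1/2}\log^4N$ and $F(\xi)=L(sN^{-1/2}\xi)$. Averaging over $\xi$ gives
$$E\{e^F\}=\Big\langle\prod_i\cosh(s\dot J_i/\sqrt N)\Big\rangle .$$
We estimate this using $x^2/2-x^4/12\le\log\cosh x\le x^2/2$. By (2), $\langle\dot J_i^4\rangle$ is bounded by an absolute constant. Jensen's inequality therefore gives $\log E\{e^F\}\ge vs^2/2-O(\ell^2)$.

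For the upper bound, write $|\dot J|^2=vN+(|J|^2-N)-2(m,\dot J)$. The Cauchy–Schwarz inequality, the $\chi^2_N$ law and (2) give
$$E\{e^F\}\le e^{vs^2/2}\big\langle e^{s^2(|J|^2-N)/N}\big\rangle^{1/2}\big\langle e^{-2s^2(m,\dot J)/N}\big\rangle^{1/2}\le e^{vs^2/2+O(\ell^2)} .$$

By (2), the convex function $F$ is $\ell$-Lipschitz on $[-1,1]^N$. Integrating Talagrand's inequality yields $E\{e^{|F-\operatorname{Med}F|}\}=1+O(\ell)$, and so
$$\operatorname{Med}F=\log E\{e^F\}+O(\ell)=vs^2/2+O(\ell).$$
The same inequality now shows that $|L(sa)-vs^2/2|\le2N^{-1/3}$, except with probability $4\exp(-N^{1/3}/(16\log^8N))$.

Take a union bound over $s\in N^{-1}\mathbb Z$ with $|s|\le\log^2N$. This suffices, since by (2) both $L(sa)$ and $vs^2/2$ are $(\log^2N)$-Lipschitz in $s$ on that interval. ∎

*Proof of Lemma 2.2.* By Markov's inequality, at least half of the mass of $K$ lies in the ball with center $m$ and radius $\sqrt{2vN}$. This ball has volume at most $(4\pi ev)^{N/2}$, and hence Gaussian measure at most $(2ev)^{N/2}$. So $\frac12e^{-MN}\le(2ev)^{N/2}$, which gives $v\ge\delta:=e^{-2M}/(8e)$.

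We next bound $\psi(1)$ from below. Put $X=(a,\dot J)$, $T=1+2k+|h|$ and $s=4T/\delta$. Then $s\le\log^2N$, $sT\ge4$ and $vs^2/2\ge2sT$. Typicality, the Cauchy–Schwarz inequality and (2) give
$$e^{sT}+1\le e^{2sT-1}\le\langle e^{sX}\rangle\le e^{sT}+e^{s^2}\langle\mathbf 1\{X\ge T\}\rangle^{1/2}.$$
Thus $\langle\mathbf 1\{X\ge T\}\rangle\ge e^{-2s^2}$. If $X\ge T$ and $|J|\le2\sqrt N$, then $y_a(J)\ge1$. The $\chi^2_N$ tail bound therefore gives
$$\psi(0)\ge\psi(1)\ge e^{-2s^2}-e^{-cN}\ge e^{-C(1+h^2)} .$$

Taking $t=\pm1$ in the hypothesis on $\lambda$, we get $0\le\lambda\le-\log\psi(1)\le C(1+h^2)$. Jensen's inequality on the smaller cone and (2) give $e^{(\theta,m'-m)}\le e^{|\theta|^2/2}/\psi(0)$ for all $\theta$. With $\theta=m'-m$ this reads
$$|m'-m|^2\le-2\log\psi(0)\le C(1+h^2).$$

It follows that the left sides of (4) and (5) are at most $C(1+h^2)$. If no suitable $\varepsilon_N$ existed, there would be a sequence of examples, with $N\to\infty$ and $h$ bounded, along which one of these left sides stays away from $0$. Pass to a subsequence on which $h$ and $v$ converge, as does $\lambda$ in the case of (5). We use the same letters for the limits.

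By typicality, the Laplace transform of $X$ converges to that of $\sqrt v\,u$. Also $|J|/\sqrt N\to1$ in probability. Hence $(X,y_a)$ converges in law to $(\sqrt v\,u,\ \sqrt v\,u+h-k)$. Since $\langle X^2\rangle\le1$, we obtain
$$\psi(t)\to H(w+t/\sqrt v),\qquad (a,m'-m)=\frac{\langle X\,\mathbf 1\{y_a\ge0\}\rangle}{\psi(0)}\to\sqrt v\,A(w)=vf .$$
The limit $\lambda$ satisfies $H(w+t/\sqrt v)\le H(w)e^{-\lambda t}$ for all $t$. Differentiating at $t=0$ gives $\lambda=f$. So the left side in question tends to $0$, a contradiction. ∎

*Proof of Lemma 2.3.* Fix a unit vector $z$, and let
$$D=\big\{J\in K_n:\ |(z,\dot J)|\le2,\ \ \big||J|^2-N\big|\le3\sqrt N\big\}.$$
By Chebyshev's inequality, $\gamma(D)\ge(1-\frac14-\frac29)V(0)\ge\frac12V(0)$. For $J\in D$ we have
$$|J+z|-|J|\le\frac{(J,z)+1/2}{|J|}\le\frac{(m,z)+C}{\sqrt N},$$
and therefore
$$y_{a_\mu}(J+z)\ge t_\mu:=\Big(a_\mu-\frac kN\,m,\ z\Big)-\frac CN .$$
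It follows that
$$V(t)\ge\gamma(D+z)=\int_De^{-(J,z)-1/2}\,d\gamma(J)\ge V(0)\,e^{-(m,z)-4}.$$
Comparison with (6) gives $\sum_\mu\lambda_\mu t_\mu\le(m,z)+4$. Taking the supremum over $z$ proves the lemma. ∎

*Proof of Lemma 2.4.* (i) From $A'(x)=A(x)(A(x)-x)$ we get $\partial_hf=-f^2+(k-h)f/v$. Gaussian integration by parts gives $E_q\{hf\}=qE_q\{\partial_hf\}$, which rearranges to
$$E_q\{(kq-h)f\}=qv\,E_q\{f^2\}.\tag{12}$$
Since $v-qv=v^2$, this proves (i).

(ii) For $0<q<1$ put $t=\sqrt{v/q}$, a decreasing function of $q$. Then
$$\frac{r(q)}q=E\Big\{g\big(t,\ u+k\sqrt{1+t^2}\big)^2\Big\},\qquad g(t,y)=tA(y/t)>0 .$$
With $x=y/t$, the bounds (3) give $\partial_yg=A'(x)>0$ and $\partial_tg=A(x)-xA'(x)>0$. Since $k\ge0$, the ratio $r(q)/q$ is strictly decreasing in $q$.

By (3) again, $y_+\le g(t,y)\le y_++t$. Hence $r(q)/q\to E\{(u+k)_+^2\}=1/\alpha_c$ as $q\uparrow1$. Finally, $q/r(q)$ is continuous on $[0,1)$ and vanishes at $0$.

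(iii) For $0<q<1$ and $h=-u\sqrt q$, we have $dw/dq=(kq-h)/(2qv^{3/2})$. By (12), $\phi'(q)=-r(q)/(2v^2)$. The derivative in $q$ of the bracket in (1) is therefore
$$\frac{q-\alpha r(q)}{2v^2}.$$
By (ii), the minimum is attained at $q_*(\alpha)$ when $\alpha<\alpha_c$. For $\beta<\beta'<\alpha_c$, using each minimizer as a trial point for the other problem gives
$$\phi(q_*(\beta'))\le\frac{\mathcal F(\beta')-\mathcal F(\beta)}{\beta'-\beta}\le\phi(q_*(\beta)).$$
Thus $\mathcal F'=\phi\circ q_*$. Since $\mathcal F(0)=0$, the integral formula follows.

Lastly, $\log H(x)\le-x_+^2/2$ and $k\ge k\sqrt q$ imply $\phi(q)\le-q/(2v\alpha_c)$. For every $q<1$, formula (1) then gives
$$\limsup_{\alpha\uparrow\alpha_c}\mathcal F(\alpha)\le\tfrac12\log(1-q).$$
Letting $q\uparrow1$ finishes the proof. ∎

## References

[1] A. Bovier, V. Gayrard, Hopfield models as generalized random mean field models, in: Mathematical Aspects of Spin Glasses and Neural Networks, Birkhäuser, 1998.

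[2] H.J. Brascamp, E.H. Lieb, On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation, J. Funct. Anal. 22 (1976) 366–389.

[3] F. Camilli, P. Contucci, E. Mingione, The replica-symmetric formula for the Shcherbina–Tirozzi model, arXiv:2612.04291.

[4] A.Y. Chen, A. El Alaoui, How abundant are good interpolators?, arXiv:2606.06469.

[5] E. Gardner, The space of interactions in neural network models, J. Phys. A 21 (1988) 257–270.

[6] M. Mézard, The space of interactions in neural networks: Gardner's computation with the cavity method, J. Phys. A 22 (1989) 2181–2190.

[7] S. Nakajima, N. Sun, Sharp threshold sequence and universality for Ising perceptron models, in: Proc. SODA 2023.

[8] OpenAI, The free energy of the spherical random perceptron, preprint, 2026, github.com/openai/math.

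[9] W. Perkins, C. Xu, Frozen 1-RSB structure of the symmetric Ising perceptron, in: Proc. STOC 2021.

[10] A. Prékopa, On logarithmic concave measures and functions, Acta Sci. Math. (Szeged) 34 (1973) 335–343.

[11] M. Shcherbina, B. Tirozzi, On the volume of the intersection of a sphere with random half spaces, C. R. Acad. Sci. Paris, Ser. I 334 (2002) 803–806.

[12] M. Shcherbina, B. Tirozzi, Rigorous solution of the Gardner problem, Comm. Math. Phys. 234 (2003) 383–422; arXiv:math-ph/0112003.

[13] M. Stojnic, Another look at the Gardner problem, arXiv:1306.3979.

[14] M. Talagrand, A new look at independence, Ann. Probab. 24 (1996) 1–34.

[15] M. Talagrand, Self-averaging and the space of interactions in neural networks, Random Structures Algorithms 14 (1999) 199–213.

[16] M. Talagrand, Mean Field Models for Spin Glasses, Vols. I and II, Springer, 2011.

[17] T.L.H. Wee, S. Tatikonda, Random projections beyond zero overlap, arXiv:2312.01248.
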